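# LOCAL LINEAR APPROXIMATION FOR FUSED MEDIAN REGRESSION CAN TAKE EXPONENTIAL TIME WITHOUT COVARIATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Subgroups in median regression can be identified by penalizing all pairwise differences of the intercepts. The local linear approximation (LLA) algorithm for this problem has been observed to converge in a few iterations. We show that this speed cannot be guaranteed, even when the data are just $n$ real numbers. Consider the SCAD penalty with any shape parameter $a>2$ and any tuning parameter $1/n<\lambda\le c(a)$. We construct data on which LLA, started from a lightly penalized Lasso estimator, takes $2^{\Omega(n)}$ iterations before its weights stop changing. This order is optimal when each linear program returns an extreme solution. The fitted partition stays fixed for exponentially many iterations, and then two groups holding about two thirds of the subjects merge. The lower bound remains superpolynomial for smaller $\lambda$, provided that $n^2\lambda/\log n\to\infty$. We complement it with polynomial upper bounds for a positive stopping tolerance and for independent responses with bounded densities.

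*Key words and phrases:* Concave fusion penalization, iteration complexity, local linear approximation, median regression, threshold network.

## 1. Introduction

Concave pairwise fusion (Ma and Huang (2017)) gives every subject its own intercept and lets a penalty decide which intercepts coincide. Zhang, Wang and Zhu (2019), hereafter ZWZ, combined it with the absolute loss in the model

$$y_i=\mu_i+\mathbf x_i^T\boldsymbol\beta+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the errors have median zero and the $\mu_i$ take few distinct values. They proved that the oracle estimator is a local minimizer with probability tending to one. To compute an estimate they used local linear approximation (LLA), which needed between three and eight iterations in their simulations.

In sparse regression such speed is a theorem: from a good initial value, one or two LLA steps suffice (Zou and Li (2008); Fan, Xue and Zou (2014)). We ask whether any comparable guarantee holds for fusion. We study the most favorable case, model (1.1) without covariates. There is then no design matrix in which to encode a hard problem, and all pairs of subjects interact through the same function of their distance on the line.

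We obtain three results for the SCAD penalty. First, when $1/n<\lambda\le c(a)$ and the solver returns extreme solutions, the worst-case number of iterations to exact convergence is $2^{\Theta(n)}$. The delay matters statistically, since in our example any earlier stop changes the grouping of about one sixth of all pairs. Second, with a stopping tolerance $\tau$, the count is at most linear in $1/\tau$, and for $\lambda=1/n$ some power of $1/\tau$ is unavoidable. Third, there are non-identically distributed errors satisfying the conditions of ZWZ's oracle theorem under which LLA with $\lambda=1/n$ needs a positive power of $n$ iterations, with probability tending to one.

We are not aware of an earlier superpolynomial lower bound for LLA applied to pairwise fusion. LLA is a difference-of-convex algorithm, and tight sublinear rates for that class are given by Abbaszadehpeivasti, de Klerk and Zamani (2024) and Gratton and Toint (2026). Their slow examples use freely chosen objective functions. Chi and Steinerberger (2019) asked, for squared loss, when several LLA steps produce clusters substantially different from those of one step. Our example shows how extreme the difference can be for absolute loss.

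The closest results in spirit concern $k$-means. Vattani (2011) showed that Lloyd's method can take exponential time in the plane. Manthey and van Rhijn (2024) did the same for the Hartigan–Wong method on the line, using the freedom to choose its moves. We have no such freedom, because each step is the unique solution of a linear program. The idea of a counter with geometrically decreasing scales, in which each stage runs the next one twice, comes from this literature and from symmetric threshold networks (Goles and Martínez (1989); Orponen (1996)). The new ingredients are a counter that fits the interactions available on a line, and its exact realization by LLA.

Section 2 describes the algorithm, Section 3 states the bounds, and Section 4 presents the example. Proofs are collected in the Supplementary Materials below.

## 2. The Method

### 2.1. Penalized estimator

Without covariates, the objective function of ZWZ is

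$$Q(\boldsymbol\mu)=\frac1n\sum_{i=1}^n|y_i-\mu_i|+\sum_{i<j}p_\lambda(|\mu_i-\mu_j|).\tag{2.1}$$

Here $p_\lambda$ is the SCAD penalty of Fan and Li (2001). It satisfies $p_\lambda(0)=0$ and has derivative

$$\omega(d)=\min\Big\{\lambda,\ \frac{(a\lambda-d)_+}{a-1}\Big\},\qquad d\ge0.$$

Subjects with equal fitted intercepts form a group. Throughout, $a>2$ is fixed and $\nu=n\lambda$. The positive constants $c$ and $C$ depend only on $a$ and may change from line to line.

### 2.2. Computing algorithm

**Local linear approximation.** Given $\boldsymbol\mu^{(t)}$, put $\omega_{ij}^{(t)}=\omega(|\mu_i^{(t)}-\mu_j^{(t)}|)$. The next iterate $\boldsymbol\mu^{(t+1)}$ minimizes

$$\sum_{i=1}^n|y_i-\mu_i|+n\sum_{i<j}\omega_{ij}^{(t)}|\mu_i-\mu_j|.\tag{2.2}$$

**Stopping rule.** As in ZWZ, the algorithm stops when the weights stabilize. Define

$$\Delta_t=\sum_{i<j}\big(\omega_{ij}^{(t)}-\omega_{ij}^{(t-1)}\big)^2,\qquad I(\tau)=\min\{t\ge1:\Delta_t\le\tau\}.$$

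Thus $I(0)$ is the number of iterations to exact convergence.

**Initial values.** ZWZ start from the Lasso estimator, which minimizes (2.2) with all weights equal to a small $\lambda^*$. If $\lambda^*\le n^{-2}$, the penalty term has Lipschitz constant below one in the $\ell_1$ norm, so this estimator equals $\mathbf y$. We take $\boldsymbol\mu^{(0)}=\mathbf y$ throughout.

**Remark 1.** Under this normalization, $\lambda^*$ cannot usefully be much larger. For $\lambda^*>2n^{-2}$, the argument in Section S1(b) shows that the Lasso estimator is a constant vector.

## 3. Iteration Bounds

Our main result places a slow configuration among otherwise arbitrary responses.

**Theorem 1.** *There is a constant $C$ with the following property. Let $\lambda>0$, and let $L\ge1$ and $n_0\le n$ be integers with*

$$n_0\ge C\max\{L,\ L/\nu,\ \nu\}.\tag{3.1}$$

*Put $T=10\cdot2^L$. One can choose $n_0$ responses so that the following holds whenever all other responses are farther than $a\lambda$ from their convex hull.*

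*(i) The iterates of these $n_0$ subjects are uniquely determined for $t\le T+1$.*

*(ii) $\Delta_t\ge n^{-2}C^{-L}$ for $1\le t<T$.*

*(iii) The partition of these subjects is the same for $t=1,\dots,T$. It contains two groups, of sizes $\lfloor n_0/6\rfloor$ and $3\lfloor n_0/6\rfloor$, that are fused for every $t>T$.*

Taking $n_0=n$ and $L=\lfloor\min(n,n^2\lambda)/C\rfloor$ gives the following bound.

**Corollary 1.** *If $n\ge C$ and $Cn^{-2}\le\lambda\le1/C$, there are responses for which $I(0)\ge2^{\min(n,\,n^2\lambda)/C}$.*

The oracle theorem of ZWZ requires $n^2\lambda\to\infty$ and $\lambda\to0$. Corollary 1 is superpolynomial for all such sequences with $n^2\lambda/\log n\to\infty$. For $\lambda=1/n$, Theorem 1 also shows that $O(\log^2n)$ outliers suffice to make $I(0)$ superpolynomial on any data set.

The next theorem limits how far these lower bounds can be improved. We call a solver *extreme* if it returns an extreme point of the solution set of (2.2). This is automatic when the solution is unique.

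**Theorem 2.** *(i) For every $\tau>0$, $I(\tau)\le1+3n^2\lambda^2/(2\tau)$.*

*(ii) If $\lambda>1/n$ and the solver is extreme, then $I(0)\le n3^{n/3}$.*

*(iii) Suppose that the solver is extreme and the $y_i$ are independent with densities bounded by $B$. For $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$I(0)\le Cn^2\max\{1,(Bn^4\lambda/\alpha)^2\}.$$

Part (ii) and Corollary 1 give the order $2^{\Theta(n)}$. For the tolerance, take $\lambda=1/n$ and $\tau=\zeta\lambda^2$ with $\zeta$ small. Part (i) gives $O(n^2/\zeta)$ iterations. Theorem 1(ii) gives examples with $\zeta^{-c}$ iterations as soon as $n\ge C\log(1/\zeta)$. Hence no bound polynomial in $n$ and $\log(1/\zeta)$ is possible.

Slow convergence can also occur with high probability under the sampling assumptions of ZWZ.

**Theorem 3.** *Let $\lambda=1/n$. Consider model (1.1) without covariates, with two groups whose sizes differ by at most one and whose intercepts are $0$ and $1$. There are independent symmetric errors, with laws depending on $i$ and $n$, for which $P\{I(0)\ge n^c\}\to1$. Their densities are continuous and are uniformly bounded away from zero and infinity on $[-1/2,1/2]$, so Conditions C1–C4 of ZWZ hold.*

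**Remark 2.** The exponential bound is a worst-case statement. It needs finely tuned responses, as Theorem 2(iii) shows. The construction also uses the fact that $\omega$ is constant on $[0,\lambda]$, so it does not cover the minimax concave penalty. We leave that case open.

## 4. The Example

### 4.1. Layout

The subjects are arranged in *blocks*, and the blocks lie near equally spaced *sites*. Light sites contain five blocks of $m$ subjects. They alternate with heavy sites, which contain one block of $Rm$ subjects. Both end sites are heavy. The even integer $m$ and the constant $R$ are specified in Section S3.

Put $J=L+2$. From left to right, the light sites are

$$C_0,\ A_1,\ C_1,\ \dots,\ A_J,\ C_J.$$

The heavy site between $A_j$ and $C_j$ is $B_j$, and the leftmost heavy site is $A_0$. Two blocks are *coupled* if their sites are one or two places apart.

Three large blocks anchor the chain. With $N=\lfloor n_0/6\rfloor$, the block $G_1$ has $N$ subjects and lies to the left of $A_0$, to which it is coupled. The block $G_0$ has $3N$ subjects and lies further left. The remaining subjects form $G_2$, which lies to the right of the last site and is coupled to it.

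A *passive* block has equal responses. A *unit* is a block with half of its responses at each of two nearby values, called its states $0$ and $1$. Its sign $\sigma$ is $+1$ if state $1$ is the larger value, and $-1$ otherwise. The units are as follows, and all other blocks are passive.

- Site $A_j$ contains $r_j$ for $j\ge0$, $e_j$ for $j\ge1$, and $k_j,u_j,w_j$ for $j\ge3$.
- Site $B_j$ contains $g_j$ for $j\ge3$.
- Site $C_j$ contains $f_j$ and $s_{j+1}$ for $j\ge0$, and $v_{j+1}$ for $j\ge2$.

The units $e,g,v,s$ have sign $-1$, and the others have sign $+1$.

### 4.2. A threshold network

For a unit $x$, let $D_x$ be the total size of the blocks coupled to it, divided by its own size. Then $1\le D_x\le2R+10$ for $x\ne r_0$. Put $M=100(2R+10)$, and let $\eta>0$ be small. Give the $i$th unit in the list

$$f_0,e_1,f_1,e_2,f_2,\quad(e_j,k_j,u_j,v_j,w_j,f_j)_{j=3}^J,\quad v_{J+1},\quad s_{J+1},r_J,s_J,\dots,r_1,s_1$$

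the *amplitude* $\delta(x)=\eta M^{-i}$. The list has $8L+11$ entries. The remaining amplitudes are

$$\delta(g_j)=\delta(k_j)+\delta(u_j)+\delta(w_j),\qquad\delta(r_0)=\delta(s_1)/(MD_{r_0}).$$

We use the name of a unit also for its state, and write $\tilde x=\delta(x)x$ and $\bar x=1-x$. The *field* at $x$ is $\phi_x=\sum\sigma_z\tilde z$, summed over the units $z$ coupled to $x$. Starting from $x(0)=1/2$, all units are updated simultaneously by

$$x(t+1)=1\{D_x\tilde x(t)-\sigma_x\phi_x(t)>\theta_x\}.\tag{4.1}$$

Table 1 gives the thresholds $\theta_x$, using the notation

$$\psi_j=\tilde k_j+\tilde u_j+\tilde w_j-\tilde g_j-\tilde e_j.$$

We set $\gamma_j=\delta(w_j)$ for $j\ge3$, and $\gamma_j=\delta(e_j)$ for $j=1,2$. Terms and factors that refer to nonexistent units are omitted.

Table 1. Thresholds and the resulting rules on states in $\{0,1\}$.

| Unit | Threshold | Next state |
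|---|---|---|
| $e_j$ | $\delta(f_{j-1})/4$ | $f_{j-1}$ |
| $k_j$ | $\delta(v_{j+1})+\delta(s_{j+1})/2$ | $\bar f_{j-1}(k_j\vee g_j\vee v_j\vee\bar f_jv_{j+1}s_{j+1})$ |
| $u_j$ | $\delta(g_j)/2$ | $\bar f_{j-1}g_j$ |
| $w_j$ | $\delta(g_j)+\delta(v_j)/2$ | $\bar f_{j-1}g_jv_j$ |
| $r_j$ | $\delta(g_j)+\delta(v_j)+\delta(v_{j+1})+\delta(s_{j+1})/2$ | $\bar f_{j-1}g_jv_j\bar f_jv_{j+1}s_{j+1}$ |
| $g_j$ | $\delta(k_j)/2$ | $\bar e_j(g_j\vee k_j)$ |
| $f_0$ | $\eta$ | $0$ |
| $f_j$, $j\ge1$ | $\gamma_j/4$ | $1\{\psi_j<0\}$ |
| $v_j$, $j\le J$ | $\delta(k_j)+\delta(u_j)/2$ | $\bar e_jk_ju_j$ if $\psi_{j-1}=0$; otherwise $1\{\psi_{j-1}>0\}$ |
| $s_j$, $j\le J$ | $\delta(g_j)+\delta(r_j)/2$ | $\bar e_jk_ju_jw_jr_j$ if $\psi_{j-1}=0$; otherwise $1\{\psi_{j-1}>0\}$ |
| $v_{J+1},s_{J+1}$ | $-\gamma_J/2$ | $1\{\psi_J\ge0\}$ |

The network is a binary counter. A pulse travels to the right through the units $e,f$ and clears each level that it passes. A much weaker signal returns through the units $s,r$. The first returning signal sets $k_j$ and $g_j$, which launches a new pulse. Three steps later, $k_j,u_j,w_j$ cancel $g_j$ exactly, so the second returning signal can pass.

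**Lemma 1.** *After an arbitrarily small change of the thresholds, the two sides of the inequality in (4.1) are never equal. Moreover, $r_0(t)=0$ for $1\le t<T$, and $r_0(T)=1$.*

**Lemma 2.** *Under (3.1), with $\eta=c/L^2$, the $n_0$ responses can be chosen so that the following holds. For $1\le t\le T$, LLA fits every passive block by its response and every unit $x$ by its state $x(t)$, and different blocks receive different values. At iteration $T+1$ it fuses $G_0$ and $G_1$. In each of these steps, the fitted values of the $n_0$ subjects are unique.*

## Supplementary Materials

### S1. One step of the algorithm

**(a) Separation.** Suppose that the responses split into sets whose convex hulls are more than $a\lambda$ apart. If each set's fitted values lie in its hull, then (2.2) separates over the sets. Projecting a value from outside a hull onto it strictly lowers the loss, and projection does not raise the penalty. By induction, the sets evolve independently and stay in their hulls.

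**(b) Persistence.** If $S$ has $b$ elements and $\bar\mu$ is the mean of $\mu_i$ over $S$, then

$$\sum_{i\in S}|\mu_i-\bar\mu|\le\frac2b\sum_{i<j\in S}|\mu_i-\mu_j|.\tag{S.1}$$

Suppose that the members of $S$ share a value at iteration $t$. They then have equal weights to any outside subject. By convexity, replacing their values by $\bar\mu$ does not raise the external penalty in (2.2). It removes the internal penalty $\nu\sum_{i<j\in S}|\mu_i-\mu_j|$. By (S.1), the members therefore share a value at iteration $t+1$ whenever $b\nu>2$.

**(c) Forces.** Suppose that under $\boldsymbol\mu^{(t)}$ the blocks occupy disjoint intervals of length at most $\lambda$, and that each has more than $6/\nu$ subjects. Define the *force* on subject $i$ by

$$F_i=n\sum_{j\text{ in blocks to the right}}\omega_{ij}^{(t)}-n\sum_{j\text{ in blocks to the left}}\omega_{ij}^{(t)}.$$

Let $F_S$ be its average over the block $S$. Replacing each between-block absolute difference by the corresponding signed difference bounds (2.2) from below by

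$$\sum_S\Big[\sum_{i\in S}(|y_i-\mu_i|-F_i\mu_i)+\nu\sum_{i<j\in S}|\mu_i-\mu_j|\Big].\tag{S.2}$$

Equality holds if $\boldsymbol\mu$ respects the order of the blocks.

If all $|F_i|\le2$, each term $|y_i-\mu_i|-F_i\mu_i$ is 3-Lipschitz. Then (S.1) shows that a minimizer of (S.2) is constant on each block. The constant $z$ minimizes $\sum_{i\in S}|y_i-z|-|S|F_Sz$. This gives two rules.

- A passive block with $|F_S|<1$ takes its own response.
- A unit with $0<|F_S|<1$ takes its larger value if $F_S>0$, and its smaller value if $F_S<0$.

If the resulting values respect the order of the blocks, they form the unique minimizer of (2.2).

### S2. Proof of Lemma 1

*Step 1: the rules.* The fields at the three kinds of site are

$$\begin{aligned}
\phi(A_j)&=\tilde f_{j-1}-\tilde g_j-\tilde v_j+\tilde f_j-\tilde v_{j+1}-\tilde s_{j+1}-\tilde s_j,\\
\phi(B_j)&=-\tilde e_j+\tilde k_j+\tilde u_j+\tilde w_j+\tilde f_j-\tilde v_{j+1}-\tilde s_{j+1}+\tilde r_j,\\
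\phi(C_{j-1})&=\psi_{j-1}-\tilde e_j+\tilde k_j+\tilde u_j+\tilde w_j+\tilde r_j+\tilde r_{j-1}.
\end{aligned}$$

On states in $\{0,1\}$, the definition of $\delta(g_j)$ shows that either $\psi_j=0$ or $|\psi_j|\ge\gamma_j$. Hence, in each line, a nonzero term is more than 100 times the sum of the amplitudes of all later terms.

For units other than $k_j$ and $g_j$, the term $D_x\tilde x$ is at most one hundredth of the smallest scale appearing in $\theta_x$. For $k_j$ and $g_j$ in state 1, it exceeds the threshold plus all opposing terms except the first term of the field. It is at most one fiftieth of that first term's amplitude.

Reading each field from left to right now gives the last column of Table 1, with strict inequalities. A small change of the thresholds preserves these inequalities and removes any tie at $t=0$.

*Step 2: the recursion.* For $3\le j\le J+1$, consider the units in $C_{j-1}$ and to its right. Their rules depend on the other units only through the sign of $\psi_{j-1}$, which we regard as an input. Put $\ell_{J+1}=4$ and $\ell_j=2\ell_{j+1}+6$.

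*Claim.* Suppose that the input is negative at times $0,1,2$ and zero afterwards. Then, from any initial states in $\{0,1\}$, we have $s_j(t)=0$ for $1\le t<\ell_j$, and $v_j(\ell_j)=s_j(\ell_j)=1$.

For $j=J+1$ this is the last row of Table 1. Let $j\le J$, and assume the claim for $j+1$. The rules give, in turn:

- $f_{j-1}=1$ at times $1,2,3$, and $f_{j-1}=0$ afterwards;
- $e_j=1$ at times $2,3,4$, and $e_j=0$ afterwards;
- $k_j=u_j=w_j=r_j=0$ at times $2,3,4$;
- $g_j=0$ at times $3,4,5$, and $v_j=s_j=0$ at times $1,\dots,5$.

Let $t_1$ be the first time $t\ge4$ at which $\bar f_jv_{j+1}s_{j+1}=1$. The seven units $k_j,g_j,u_j,v_j,w_j,r_j,s_j$ are zero from time 4 through time $t_1$. Thus $\psi_j$ is negative at times $2,3,4$ and zero from time 5 through $t_1$. Up to time $t_1$, level $j+1$ receives exactly the input of the claim, delayed by two steps. Since $f_j=0$ once this input has been zero for a step, we obtain $t_1=2+\ell_{j+1}$.

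The next five steps are as follows.

| Time | Units in state 1 among $k_j,g_j,u_j,v_j,w_j$ | $\psi_j$ |
|---|---|---|
| $t_1+1$ | $k_j$ | $\delta(k_j)$ |
| $t_1+2$ | $k_j,g_j$ | $-\delta(u_j)-\delta(w_j)$ |
| $t_1+3$ | $k_j,g_j,u_j$ | $-\delta(w_j)$ |
| $t_1+4$ | $k_j,g_j,u_j,v_j$ | $-\delta(w_j)$ |
| $t_1+5$ and later | all five | $0$ |

So level $j+1$ receives the same input again, starting at time $t_1+2$. By the claim, $s_{j+1}$ is zero from time $t_1+3$ until it returns to 1, together with $v_{j+1}$, at time $t_1+2+\ell_{j+1}$.

The unit $r_j$ requires $v_j=s_{j+1}=1$, and $v_j$ is zero until time $t_1+4$. Hence $r_j$ next equals 1 at time $t_1+3+\ell_{j+1}$. The unit $s_j$ follows at time $t_1+4+\ell_{j+1}=\ell_j$. This proves the claim. Solving the recursion gives $\ell_3=T-6$.

*Step 3: the start and the end.* At time 0 all states equal $1/2$. The thresholds and the leading terms of the fields give

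$$f_0(1)=0,\qquad e_1(1)=f_1(1)=e_2(1)=1,$$

and show that $r_0,s_1,r_1,s_2,r_2$ vanish at time 1. It follows that $e_2=1$ exactly at the positive times $1,2,3$. The claim therefore applies to $j=3$, starting at time 1. It shows that $s_3=0$ for $2\le t<T-5$, and that $v_3=s_3=1$ at time $T-5$.

Also $r_2(2)=0$, because $f_1(1)=1$. Therefore $r_2,s_2,r_1,s_1,r_0$ first equal 1 at the times $T-4,\dots,T$, respectively. ∎

### S3. Proof of Lemma 2

By Section S1(a), we may ignore the other $n-n_0$ subjects. Since $a>2$, we can choose the site spacing $h$ and a number $\rho\in(0,1/4)$, with $h/\lambda$ and $\rho$ depending only on $a$, such that

$$\lambda<h-2\rho\lambda,\qquad2h+2\rho\lambda<a\lambda<3h-2\rho\lambda.$$

Fix an integer $R>14(a-1)/\rho$. Put $m=2\lceil4/\nu\rceil$ and $\kappa=n/(a-1)$. Then $m\nu\ge8$ and $m^2\nu\le C\max(\nu,1/\nu)$. By (3.1), the sites use at most $n_0/6$ subjects, so $|G_2|\ge N$.

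Suppose that every block at a site stays within $\rho\lambda$ of that site. Then blocks at the same site have weight $\lambda$, coupled blocks lie on the sloping part of $\omega$, and all other such pairs have weight zero. Let $m_i$ be the size of block $i$, and write $l\sim i$ for coupling. Displacements $d_i$ that preserve the order change the force on block $i$ by exactly

$$\kappa\sum_{l\sim i}m_l(d_i-d_l).\tag{S.3}$$

*Step 1: equilibrium.* First consider an infinite alternating chain. Put the heavy blocks at their sites. Put the five blocks of each light site at offsets $\iota(a-1)\lambda/(R+5)$, for $\iota=-2,\dots,2$.

The forces on heavy blocks vanish by symmetry. Light block $\iota$ feels $-2\iota m\nu$ from its own site. By (S.3), it feels $+2\iota m\nu$ from the coupled blocks. So all forces vanish.

Now keep only our finite chain, and fix its two end blocks. Call the other blocks interior. Among them, only the ten blocks in $C_0$ and $C_J$ have lost their balance, each by at most $5m\nu$.

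The map (S.3) is a Dirichlet Laplacian on a connected graph, so unique interior displacements restore the balance. By the maximum principle, the largest $|d_i|$ is attained at one of those ten blocks. Each of them is coupled to a fixed heavy block, so

$$\kappa Rm\max_i|d_i|\le5m\nu.$$

Every block is therefore within $7(a-1)\lambda/R<\rho\lambda/2$ of its site.

The order within a site is preserved. Indeed, subtracting the balance equations of two consecutive blocks at a site shows that their signed gap is

$$\frac{2m\nu}{\kappa\sum_{l\sim i}m_l}\ge\frac{(a-1)\lambda}{R+5}.$$

*Step 2: thresholds.* Solve the Dirichlet problem again, so that the force becomes $-\sigma_x\theta_x$ on each interior unit and remains zero on each interior passive block.

After multiplying equation $i$ by $m_i$, we have a symmetric Laplacian with $O(L)$ vertices and edge weights at least $\kappa m^2$. The entries of its inverse are bounded by effective resistances to the boundary, so they are $O(L/(\kappa m^2))$. The right-hand sides are $O(m\eta)$. Hence the displacements are

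$$O\big(L^2\eta/(\kappa m)\big)=O(L^2\eta\lambda).$$

These positions define the passive responses and the states 0. Place state 1 of unit $x$ at signed distance $\sigma_x\delta(x)/(\kappa m_x)$ from its state 0. With $\eta=c/L^2$ and $c$ small, the blocks keep their order and remain within $\rho\lambda$ of their sites in all states.

*Step 3: anchors.* The *attraction* between blocks $i$ and $l$ at distance $d$ is $nm_im_l\,\omega(d)$. Put all units in state 0. Let $P_1$ be the total attraction on $r_0$ from its right, plus $Rm\theta_{r_0}$. Let $P_2$ be the total attraction on the last block from its left.

Both numbers lie between $cm^2\nu$ and $Cm^2\nu$. By (3.1), we can ensure that $P_1,P_2\le N/2$ and that $N/m$ exceeds any given constant.

Place $G_1$ so that its attraction with $r_0$ is $P_1$. Its distance $d$ from $r_0$ satisfies $0<\omega(d)=O(m\lambda/N)$, so $a\lambda-\rho\lambda<d<a\lambda$. Thus $G_1$ interacts with no other site, and the force on $r_0$ is $-\theta_{r_0}$. Moving $r_0$ to state 1 lowers this attraction by $N\delta(r_0)\le Rm\eta<P_1$, so the pair stays on the sloping part of $\omega$.

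Place $G_2$ in the same way, with attraction $P_2$ to the last block. Finally, place $G_0$ so that its attraction with $G_1$ is

$$P_0=P_1+N\{1-\tfrac34\delta(r_0)\}.$$

This requires a positive weight of at most $1/(2nN)<\lambda$, which is attained at a distance in $(\lambda,a\lambda)$. So $G_0$ interacts only with $G_1$.

*Step 4: the run.* By (S.3), the force on every unit $x$ satisfies

$$\sigma_xF_x=D_x\tilde x-\sigma_x\phi_x-\theta_x.$$

This also holds at $\boldsymbol\mu^{(0)}=\mathbf y$ with all states equal to $1/2$, because (S.3) is linear and $F_x$ is a block average.

The forces on all subjects at the sites are $O(\eta)$. The forces on $G_0$ and $G_2$ are at most $1/2$ in absolute value. The remaining force is

$$F_{G_1}=-1+\delta(r_0)(\tfrac34-r_0),$$

which lies in $(-1,1)$ when $r_0\in\{0,1/2\}$. By Section S1(c) and Lemma 1, the unique LLA iterates follow (4.1) through time $T$.

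*Step 5: the merger.* At time $T$ we have $r_0=1$. Put $P=P_1-N\delta(r_0)\in(0,N/2]$, and note that $P_0>N+P$.

Form the lower bound (S.2), but retain the absolute differences between $G_0$ and $G_1$. Averaging within blocks does not increase these terms, so a minimizer is again constant on blocks. Let $y_{G_0},y_{G_1}$ be the responses of these two blocks. Their fitted values $z_0,z_1$ minimize

$$3N|y_{G_0}-z_0|+N|y_{G_1}-z_1|+P_0|z_1-z_0|-Pz_1.$$

Since $P_0>N+P$, we must have $z_1=z_0$. Since $3N>N+P$, the common value is $y_{G_0}$. All other blocks behave as in Section S1(c). The lower bound is attained, so this is the unique solution of (2.2). ∎

### S4. Proofs of the theorems

**Proof of Theorem 1.** Parts (i) and (iii) follow from Lemma 2 and Section S1(b).

For (ii), let $2\le t<T$. Some unit $x\ne r_0$ changes state at time $t$, since otherwise the network would be stationary and $r_0$ would never reach 1. This unit is coupled to a passive heavy block. At least $m_x^2$ weights therefore change by $\delta(x)/(nm_x)$, which gives $\Delta_t\ge\delta(s_1)^2/n^2$.

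At $t=1$, half of the subjects in each unit move, and the same argument gives half of this bound. Finally, $\delta(s_1)=cL^{-2}M^{-(8L+11)}$, so $\delta(s_1)^2/2\ge C^{-L}$. ∎

**Proof of Theorem 2.** The function $\omega$ is nonincreasing and $1/(a-1)$-Lipschitz. Integrating it from $d$ to $d'$ gives

$$p_\lambda(d')\le p_\lambda(d)+\omega(d)(d'-d)-\tfrac{a-1}2\{\omega(d')-\omega(d)\}^2.$$

This yields the standard descent inequality

$$Q(\boldsymbol\mu^{(t)})\le Q(\boldsymbol\mu^{(t-1)})-\tfrac{a-1}2\Delta_t.$$

Since $0\le Q$ and $Q(\mathbf y)\le(a+1)n^2\lambda^2/4$, we have $\sum_t\Delta_t\le3n^2\lambda^2/2$. This proves (i).

In an extreme solution of (2.2), every group contains a subject with zero residual. Otherwise the objective would be affine under small shifts of that group, and shifts in both directions would remain optimal. An iterate is therefore determined by its partition and one representative from each group. For a given partition, the number of choices is at most the product of the group sizes, which is at most $3^{n/3}$.

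If $\nu>1$, groups never split, by Section S1(b). At most $n$ partitions can then occur. The iterates before time $I(0)$ are distinct, because $Q$ strictly decreases. This proves (ii).

For (iii), put $b=\alpha/(Bn^4)$. Consider the events that $|y_i-y_j|$ lies within $b$ of $\lambda$, of $a\lambda$, or of the distance of another pair. There are at most $n^4/4$ such events. Conditioning on all but one suitable response shows that each has probability at most $4Bb$. With probability at least $1-\alpha$, none occurs.

All fitted values are responses. On this event, every nonzero change of a weight is therefore at least $\min(b,\lambda)/(a-1)$. The bound on $\sum_t\Delta_t$ gives (iii). ∎

**Proof of Theorem 3.** Here $\nu=1$. Take $L=\lfloor c\log n\rfloor$ and $n_0=\lceil CL\rceil$, with $c$ so small that $3^{-n_0}\ge n^{-1/2}$.

The property that $\Delta_t>0$ for all $t<T$ holds on a neighborhood of the configuration in Theorem 1. Indeed, the minimizers of (2.2) lie in a compact set, and the objective is continuous in the responses and weights. Since the unperturbed minimizers are unique, induction on $t$ shows that each of these finitely many iterates is continuous at that configuration.

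Place $\lfloor n/n_0\rfloor$ translated copies of the configuration in $[4,\infty)$, with gaps of length one between their hulls. Assign a disjoint set of $n_0$ subjects to each copy, so that each assigned subject has a target response $y_i^*$.

Let $q_0$ be the triangular density on $[-1,1]$. Let $q_i$ be a continuous density supported in a sufficiently small interval around $y_i^*-\mu_i$. Give an assigned subject the error density

$$\{q_0(z)+q_i(z)+q_i(-z)\}/3,$$

and give every other subject the density $q_0$. These densities have the stated properties.

Each assigned subject falls near its target with probability $1/3$, and otherwise its response is at most 2. The copies are therefore complete independently, each with probability at least $n^{-1/2}$. With probability tending to one, at least one copy is complete. For large $n$, it is separated from all other responses by more than $a\lambda$. Section S1(a) then gives $I(0)\ge T\ge n^c$. ∎
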